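\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\bqc}{\ensuremath{\mathsf{BQC}}}

\title{Ignoring the Observations Halves the Greedy Approximation Ratio\\ for Bernoulli Quota Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harris and Nagarajan gave hard instances for greedy adaptive-submodular cover in which items reveal overlapping sets of independent random bits, and the goal is to find a one. We determine what happens when the goal is to find $Q$ ones. If each bit is zero with probability at least $p$, then a \emph{non-adaptive} greedy order costs at most $\frac12\ln(Q/p)+27$ times the adaptive optimum. For constant $p$ this is asymptotically half of the set cover threshold, and the coefficient $\frac12$ is optimal unless $P=NP$. The usual \emph{adaptive} greedy policy does not attain it: for every fixed $p$, its ratio is at least $(1-o(1))\ln Q$.
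\end{abstract}

\section{Introduction}
For submodular cover with goal value $Q$, the greedy algorithm is a $(1+\ln Q)$-approximation when the items are deterministic~\cite{W82} or independent~\cite{HKP21}. Harris and Nagarajan~\cite{HN24} showed that this fails for adaptive-submodular cover. Their instances consist of overlapping sets of Bernoulli variables, and all have $Q=1$. We ask how hard the same instances are when the goal is raised. The comparison with the deterministic case then reverses: the best ratio achievable in polynomial time is $(\frac12+o(1))\ln Q$. A greedy rule that uses its observations only to decide when to stop attains this ratio, whereas the standard greedy policy can be worse by a factor of two.

\subsection{Problem Definition}

\paragraph{Bits and items.} There is a finite set $\mathcal X$ of independent \emph{bits} $X_i\sim\Ber(q_i)$, with known $q_i\le 1-p$ for some $p\in[0,1)$. Each item $e\in E$ has a cost $c_e>0$ and a set $S_e\subseteq\mathcal X$. Selecting $e$ reveals the bits in $S_e$. The sets may overlap arbitrarily, so the items are correlated. As in~\cite{HN24}, a \emph{dummy} item $d$ ensures feasibility. It has an arbitrary positive cost, and $S_d$ consists of $Q$ additional private bits that always equal one.

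\paragraph{Bernoulli quota cover (\bqc).} The utility $f(\psi)$ of the observations $\psi$ is the number of distinct revealed bits that equal one, capped at the integer $Q\ge1$. We call $Q-f(\psi)$ the \emph{deficit}. A policy selects distinct items one at a time until the deficit is zero. We write $\sigma$ for an adaptive policy of minimum expected cost, $C^*$ for its random cost, and $\OPT=\E[C^*]$. The \emph{ratio} of a policy is its expected cost divided by $\OPT$. A policy is \emph{efficient} if its next item is computed in deterministic polynomial time.

If $\psi$ reveals the bits $U$ and has deficit $r$, then the marginal benefit of item $e$ is
\[
\Delta(e|\psi)=\E\Big[\min\Big\{r,\sum_{i\in S_e\setminus U}X_i\Big\}\Big].
\]
This can only decrease as $\psi$ grows. So \bqc{} is a special case of adaptive-submodular cover~\cite{GK11,ACN}. With $p=0$ it contains set cover.

\paragraph{Uniform instances.} An instance is \emph{uniform} if $p>0$, every bit of $\mathcal X$ has mean $q:=1-p$, the dummy costs $Q/q$, and all other items cost $1$. For $Q=1$ these are the instances of~\cite{HN24}. (There an item reveals only the OR of its bits, which makes no difference when $Q=1$.)

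\subsection{Adaptive and Blind Greedy Policies}
The \emph{adaptive greedy} policy always selects an item maximizing the \emph{score} $\Delta(e|\psi)/c_e$. The \emph{blind greedy} policy (Algorithm~\ref{alg}) averages this score over $\psi$. For $A\subseteq E$, let $R(A)$ be the expected deficit after selecting all items of $A$. It can be computed in polynomial time by convolution.

\begin{algorithm}[h]
\caption{Blind Greedy Policy.\label{alg}}
\begin{algorithmic}[1]
\State $A_0\gets\emptyset$, $j\gets0$
\While{$R(A_j)>0$}
\State let $e_j$ maximize $\big(R(A_j)-R(A_j\cup\{e\})\big)/c_e$ over $e\in E$
\State $A_{j+1}\gets A_j\cup\{e_j\}$, $j\gets j+1$
\EndWhile
\State select $e_0,e_1,\dots$ in this order until $Q$ ones have been seen
\end{algorithmic}
\end{algorithm}

\subsection{Prior Results}
For deterministic items, the $1+\ln Q$ bound~\cite{C79,W82} has the best possible leading constant unless $P=NP$~\cite{DS14}. For adaptive-submodular cover, \cite{EKM21} bounded the greedy ratio by $1+\ln(|E|Qc_{\max})$, where $c_{\max}$ is the largest cost, and \cite{ACN} proved the bound $4(1+\ln Q)$. The latter is the best published guarantee in terms of $Q$ that we know for \bqc. The lower bound of~\cite{HN24} is $1.3$, at $Q=1$.

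If the sets $S_e$ are disjoint, then \bqc{} is a stochastic knapsack cover problem, for which \cite{JLLS20} gave a non-adaptive $O(1)$-approximation. For the more general stochastic $k$-TSP, an example in~\cite{ENS17} shows that truncating rewards at the current deficit can lose a logarithmic factor. For independent items and a general submodular utility, \cite{GGN21} built a non-adaptive list from a normalized version of our averaged score, with ratio $O(Q\log Q)$. None of these three results covers overlapping sets.

The closest work in spirit is~\cite{RZ22}, where a random budget improves the $1-1/e$ threshold for submodular maximization. We know of no earlier result in which noise lowers the leading constant for covering with arbitrary set systems.

\subsection{Our Results}
Let $\Lambda=\ln\big(Q/\max\{1,\sqrt{pQ}\}\big)=\min\{\ln Q,\ \frac12\ln(Q/p)\}$.

\begin{theorem}\label{thm:blind}
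On every instance of \bqc, blind greedy has ratio at most $\Lambda+27$.
\end{theorem}

The usual factor $\ln Q$ is a harmonic sum over the deficits from $Q$ down to $1$. Near the goal, the deficit of a fixed order fluctuates by at least about $\sqrt{pQ}$, and we show that the sum can be cut off there. An adaptive policy sees these fluctuations, and an instance can lure it into cancelling them.

\begin{theorem}\label{thm:adaptive}
For every fixed $p\in(0,1)$ and all large $Q$, there is an instance with all $q_i=1-p$ on which adaptive greedy has ratio at least $\ln Q-O((\ln\ln Q)^2)$, under any tie-breaking.
\end{theorem}

Next, the leading term of Theorem~\ref{thm:blind} is optimal in both $Q$ and $p$.

\begin{theorem}\label{thm:hard}
The following hold even for uniform instances.
\begin{enumerate}
\item[(a)] There is a constant $\kappa$ such that, for each large enough fixed $Q$, no efficient policy achieves ratio $\frac12\ln Q-\kappa\ln\ln Q$ on all instances with goal $Q$ and $p\ge\frac12$, unless $P=NP$.
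\item[(b)] Fix $\epsilon>0$ and rationals $p_0\in(0,1)$, $a\in[0,1)$. No efficient policy achieves ratio $(1-\epsilon)\Lambda$ on all instances with large $Q$ and $p=p_0/\lceil Q^a\rceil$, unless $NP\subseteq BPP$.
\end{enumerate}
\end{theorem}

On uniform instances the two greedy policies coincide. This gives the growth of the greedy ratio on the family of~\cite{HN24}.

\begin{theorem}\label{thm:uniform}
Fix $p\in(0,1)$, and break ties by a fixed order of the items with $d$ last. The worst-case ratio of adaptive greedy on uniform instances lies between $\frac12\ln Q-O(\ln\ln Q)$ and $\frac12\ln Q+O(1)$.
\end{theorem}

\section{Analysis of Blind Greedy}
This section proves Theorem~\ref{thm:blind}. Let $U_j$ be the set of bits revealed by $A_j$. Let $Y_j$ be the number of ones in $U_j$, with mean $\mu_j$ and standard deviation $s_j$; both are non-decreasing in $j$. Define
\[
r_j=(Q-Y_j)^+,\qquad R_j=\E[r_j],\qquad u_j=\Pr[r_j>0],\qquad \theta_j=\frac{R_j-R_{j+1}}{c_{e_j}}.
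\]
At every step $j$ of the loop we have $R_j>0$, so $d\notin A_j$ and $\theta_j>0$. Item $e_j$ is paid for exactly when $r_j>0$. Hence the expected cost of the policy is $\sum_j a_j$, where
\[
a_j=u_j\,(R_j-R_{j+1})/\theta_j.
\]
Call step $j$ \emph{early} if $\mu_j<Q-1$, and \emph{late} otherwise. We will show that the early steps cost at most $(\Lambda+7)\OPT$ and the late steps at most $20\,\OPT$.

When a single step is under discussion we drop the index $j$. For integers $k\ge0$, let
\[
H(k)=\E[\min\{r,k\}],\qquad F(k)=\Pr[r\le k\mid r>0].
\]

\paragraph{The optimal policy.} We first compare the averaged score $\theta$ with $\sigma$. Conditioning on the greedy observations and truncating $\sigma$ follows~\cite{INZ16,ACN}. The function $H$ accounts for the averaging.

\begin{lemma}\label{lem:opt}
Let $\psi$ be a realization of the bits in $U$ with deficit $k\ge1$. For every $b\in(0,\infty]$,
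\[
H(k)\cdot\Pr[C^*\le b\mid\psi]\ \le\ \theta\cdot\E[\min\{C^*,b\}\mid\psi].
\]
\end{lemma}
\begin{proof}
Let $W_e$ be the number of ones in $S_e\setminus U$; it is independent of the bits in $U$. For all $x,w\ge0$ we have $\min\{x,w\}\ge\min\{x,k\}\min\{w,k\}/k$. So the greedy choice gives, for every item $e$,
\begin{equation}\label{eq:item}
\theta c_e\ \ge\ \E[\min\{r,W_e\}]\ \ge\ \frac{H(k)}{k}\,\E[\min\{W_e,k\}].
\end{equation}
Condition on $\psi$ and run $\sigma$ from its start, stopping before any item that would take its cost above $b$. Let $Z$ count the ones it finds outside $U$. When it selects $e$, the bits of $S_e\setminus U$ that it has not yet seen still have their prior distribution. So $\min\{Z,k\}$ increases in conditional expectation by at most $\E[\min\{W_e,k\}]$. Summing over the selections and using~\eqref{eq:item},
\[
\E[\min\{Z,k\}\mid\psi]\le\frac{\theta k}{H(k)}\,\E[\min\{C^*,b\}\mid\psi].
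\]
Finally, $U$ contains only $Q-k$ ones, so $C^*\le b$ implies $Z\ge k$.
\end{proof}

\paragraph{The distribution of the deficit.} We use two classical facts about a sum of independent Bernoulli variables. Its probability mass function and its distribution function are log-concave. Moreover, each of its modes differs from its mean by less than $1$~\cite{D64}.

\begin{lemma}\label{lem:shape}
At every step, $H(k)\ge R\,F(k)$ for all $k\ge0$. At a late step, also $H(k)\le 2R\,F(k)$.
\end{lemma}
\begin{proof}
Let $G(i)=\Pr[r\ge i]=\Pr[Y\le Q-i]$ for $i\ge1$. Then
\[
G(1)=u,\qquad G(k+1)=u(1-F(k)),\qquad R-H(k)=\sum_{i>k}G(i).
\]
Log-concavity gives $G(i+k)G(1)\le G(i)G(k+1)$. Summing over $i\ge1$ yields $R-H(k)\le R(1-F(k))$, which is the first claim.

At a late step every mode of $Y$ is at least $Q-1$, so $\Pr[r=i]$ is non-increasing for $i\ge1$. The case $k=0$ is trivial, so let $k\ge1$ and $x=F(k)>0$. Each $i>k$ has $\Pr[r=i]\le xu/k$. Using also $H(k)\le uk$,
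\[
R-H(k)\ \ge\ \sum_{i\ge0}\Big(u(1-x)-\frac{ixu}{k}\Big)^+\ \ge\ uk\,\frac{(1-x)^2}{2x}\ \ge\ H(k)\,\frac{(1-x)^2}{2x}.
\]
Therefore $R\ge H(k)(1+x^2)/(2x)\ge H(k)/(2x)$.
\end{proof}

Since $\Pr[F(r)\le y\mid r>0]\le y$, the first claim has the following consequence:
\begin{equation}\label{eq:dom}
\text{given $r>0$, the variable $H(r)/R$ stochastically dominates a uniform variable on $[0,1]$.}
\end{equation}

\paragraph{The early steps.} Let $M=\E[H(r)]$. Averaging Lemma~\ref{lem:opt} over $\psi$ with $b=\infty$ gives $M\le\theta\cdot\OPT$. We bound $M$ from below in two ways. By~\eqref{eq:dom}, $M\ge uR/2$. Also, if $r'$ is an independent copy of $r$, then
\[
M=\E[\min\{r,r'\}]=R-\tfrac12\E|r-r'|\ \ge\ R-s/\sqrt2,
\]
because $r$ is a $1$-Lipschitz function of $Y$. Let $y=\sqrt2s/R$. If $y\ge1$ we use the first bound. If $y<1$ we use the second, with $u\le1$ and $1/(1-y/2)\le1+y$. In both cases $u/M\le(1+\min\{1,y\})/R$, so
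\begin{equation}\label{eq:early}
\frac{a_j}{\OPT}\ \le\ \frac{R_j-R_{j+1}}{R_j}\Big(1+\min\Big\{1,\frac{\sqrt2s_j}{R_j}\Big\}\Big).
\end{equation}

Suppose there are early steps, say $0,1,\dots,J$. We claim that
\begin{equation}\label{eq:floor}
R_J\ \ge\ \max\big\{1,\ s_J/4,\ \sqrt{pQ/17}\big\}.
\end{equation}
First, $R_J\ge Q-\mu_J>1$. This also gives the second bound if $s_J<1$. If $s_J\ge1$, then $\xi=Y_J-\mu_J$ has $\E[\xi^4]\le3s_J^4+s_J^2\le4s_J^4$. By H\"older's inequality, $\E|\xi|\ge s_J^3/\sqrt{\E[\xi^4]}\ge s_J/2$. Hence $R_J\ge\E[(-\xi)^+]=\frac12\E|\xi|\ge s_J/4$. For the third bound, $d\notin A_J$ gives $s_J^2=\sum_{i\in U_J}q_i(1-q_i)\ge p\mu_J$. So $pQ\le p\mu_J+R_J\le17R_J^2$.

By~\eqref{eq:early}, step $J$ costs at most $2\,\OPT$. For $j<J$ we replace $s_j$ by $s_J$ and compare the sum with the integral of a decreasing function:
\[
\sum_{j\le J}\frac{a_j}{\OPT}\ \le\ 2+\int_{R_J}^{Q}\Big(1+\min\Big\{1,\frac{\sqrt2s_J}{x}\Big\}\Big)\frac{dx}{x}\ \le\ 2+\ln\frac{Q}{R_J}+\ln(4\sqrt2)+1.
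\]
The last inequality uses $R_J\ge s_J/4$. By~\eqref{eq:floor}, $\ln(Q/R_J)\le\Lambda+\frac12\ln17$. So the sum is at most $\Lambda+7$.

\paragraph{The late steps.} Here, progress on the expected deficit forces comparable progress on the probability of finishing. Let $W=W_{e_j}$. Then $R_j-R_{j+1}=\E[H(W)]$, and $u_j-u_{j+1}=\Pr[0<r\le W]=u_j\E[F(W)]$. The second claim of Lemma~\ref{lem:shape} therefore gives
\begin{equation}\label{eq:late}
a_j\le2\tau_j\,(u_j-u_{j+1}),\qquad\text{where }\tau_j=R_j/\theta_j.
\end{equation}
Lemma~\ref{lem:opt} with $b=\tau_j/4$ shows that $\Pr[C^*\le\tau_j/4\mid\psi]\le R/(4H(k))$ when $\psi$ has deficit $k\ge1$. So, by~\eqref{eq:dom},
\[
\Pr[C^*\le\tau_j/4\mid r_j>0]\ \le\ \int_0^1\min\Big\{1,\frac1{4y}\Big\}dy=\frac{1+\ln4}{4}<\frac35.
\]
Hence $u_j\le\frac52\Pr[C^*>\tau_j/4]$.

We finish with the histogram argument for min-sum set cover~\cite{FLT04}. Fix $t\ge0$, and let $i$ be the first late step with $\tau_i>t$, if there is one. Then
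\[
\sum_{j\text{ late}:\ \tau_j>t}(u_j-u_{j+1})\ \le\ u_i\ \le\ \tfrac52\Pr[C^*>t/4].
\]
Integrating over $t$ gives $\sum_{j\text{ late}}\tau_j(u_j-u_{j+1})\le10\,\OPT$. By~\eqref{eq:late} the late steps cost at most $20\,\OPT$, and Theorem~\ref{thm:blind} follows.

\section{Hard Instance for Adaptive Greedy}
We turn to Theorem~\ref{thm:adaptive}. The starting point is the classical tight example for weighted set cover~\cite{C79}: one item finishes the task at cost $1$, but greedy prefers singletons with harmonic costs. With random bits, this example breaks down when the deficit is near $\sqrt Q$, because the deficit drifts away from the value that the costs anticipate. Shortly before that point we offer a menu of large items. Greedy picks the one that cancels the drift, and the construction restarts at a smaller scale.

All sets in the instance are disjoint. Let $q=1-p$, and let $h_r(k)=\E[\min\{r,\Bin(k,q)\}]$ be the marginal benefit of $k$ new bits at deficit $r$. We have
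\begin{equation}\label{eq:h}
h_r(0)=0,\qquad h_r(k+1)-h_r(k)=q\Pr[\Bin(k,q)<r].
\end{equation}
So for $r\ge1$, the function $h_r$ is concave and strictly increasing.

\begin{lemma}\label{lem:menu}
Let $I=\{\ell,\dots,m\}$ with $\ell\ge1$, let $m\le k_\ell<\dots<k_m$ be integers, and let $\gamma>0$. There are costs $c_i\in[\gamma,\gamma k_m/k_\ell]$ such that, for each $r\in I$, the score $h_r(k_i)/c_i$ is uniquely maximized over $i\in I$ at $i=r$.
\end{lemma}
\begin{proof}
For $k<k'$, the quotient $\Pr[\Bin(k',q)=x]/\Pr[\Bin(k,q)=x]=p^{k'-k}\binom{k'}{x}/\binom kx$ is strictly increasing on $0\le x\le k$. Hence so is $\Pr[\Bin(k',q)\ge x]/\Pr[\Bin(k,q)\ge x]$. Since $h_r(k)=\sum_{x=1}^r\Pr[\Bin(k,q)\ge x]$, it follows that $\rho_i(r):=h_r(k_{i+1})/h_r(k_i)$ is strictly increasing in $r\in I$.

Set $c_\ell=\gamma$, and choose $c_{i+1}/c_i$ strictly between $\rho_i(i)$ and $\rho_i(i+1)$. Then $i+1$ has a higher score than $i$ when $r\ge i+1$, and a lower score when $r\le i$. The range of the costs follows from $1\le\rho_i(r)\le k_{i+1}/k_i$, which holds by~\eqref{eq:h}.
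\end{proof}

\paragraph{The instance.} Throughout, $Q$ is large in terms of $p$. Let $L=\ln Q$ and $\delta=1/L$, and define
\[
B_0=LQ,\qquad B_t=L^2\sqrt{B_{t-1}},\qquad D_t=\delta B_{t-1},\qquad\gamma_t=(1-14\delta)^t.
\]
Let $T$ be the first index with $B_T\le L^8$. The quantity $\ln(B_t/L^4)$ halves at each step, so $T=O(\ln L)$ and $\gamma_T\ge1-14\delta T\ge\frac12$. Note that $D_1=Q$, and $L^6<B_t<\delta D_t$ for $1\le t\le T$.

The dummy costs $\gamma_0=1$, so $\OPT\le1$. Each \emph{stage} $t=1,\dots,T$ has two kinds of items.
\begin{enumerate}
\item \emph{Singletons.} For each $x\in\{D_t,D_t-q,D_t-2q,\dots\}$ with $x>B_t$, there is a one-bit item of cost $q\gamma_t/((1+\delta)x)$. At any positive deficit its score is $(1+\delta)x/\gamma_t$.
\item \emph{Menu items.} For each integer $r\in I_t:=[(1-2\delta)B_t,(1+2\delta)B_t]$, there is an item with $k_r=\lfloor(r-\delta B_t)/q\rfloor$ bits. We have $(1-4\delta)B_t\le qk_r\le(1+\delta)B_t$. As $q<1$ is fixed, the $k_r$ increase strictly and exceed $(1+2\delta)B_t$. We take the costs from Lemma~\ref{lem:menu} with $\gamma=\gamma_t$. They lie in $[\gamma_t,(1+6\delta)\gamma_t]$.
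\end{enumerate}

\paragraph{The intended run.} In stage $t$, the intended run selects the singletons in decreasing order of $x$, and then the menu item indexed by the current deficit. We declare \emph{failure} if either of the following occurs:
\begin{itemize}
\item the number of ones in some prefix of these singletons is more than $\delta B_t/2$ from its mean;
\item $t<T$ and the number of ones in the selected menu item is more than $\delta B_{t+1}/2$ from its mean.
\end{itemize}
The two variances are at most $2B_{t-1}$ and $2B_t$, and the squared thresholds are $L^2B_{t-1}/4$ and $L^2B_t/4$. By Kolmogorov's inequality, the probability of any failure is at most $16T/L^2$.

Suppose there is no failure. We show by induction that stage $t$ begins with deficit within $\delta B_t$ of $D_t$; this is clear for $t=1$. Just before singleton $x$, the deficit is then within $\frac32\delta B_t$ of $x$. After the last singleton it is some $r$ with $|r-B_t|\le\frac32\delta B_t+1$, so $r\in I_t$. For $t<T$ we have $r-qk_r\in[D_{t+1},D_{t+1}+1)$. So the menu item leaves a deficit within $1+\delta B_{t+1}/2\le\delta B_{t+1}$ of $D_{t+1}$.

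\paragraph{The greedy policy.} We check that adaptive greedy follows this run until a failure occurs. Consider a decision in stage $t$. Let $y=x$ if singleton $x$ is due, and $y=B_t$ if the menu item is due. The deficit $r$ satisfies $1\le r\le(1+2\delta)y$. The scores of the remaining items compare as follows.
\begin{enumerate}
\item The dummy and the unused menu items of earlier stages cost at least $\gamma_{t-1}$. Their scores are at most $r/\gamma_{t-1}\le(1-12\delta)y/\gamma_t$.
\item An item of a later stage $t'$ has score at most $(1+\delta)D_{t'}/\gamma_{t'}\le3\delta B_t$.
\item Suppose singleton $x$ is due. Its score $(1+\delta)x/\gamma_t$ exceeds the bounds in 1 and 2, and the scores of the other remaining singletons of stage $t$. It also beats the menu items of stage $t$, whose scores are at most $(1+\delta)B_t/\gamma_t$.
\item Suppose the menu item is due. By Lemma~\ref{lem:menu}, item $r$ is the unique best in its menu. As $r\ge qk_r$, we have $h_r(k_r)\ge qk_r-\sqrt{qk_r}\ge(1-5\delta)B_t$. So its score is at least $(1-11\delta)B_t/\gamma_t$, which exceeds the bounds in 1 and 2.
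\end{enumerate}
Thus, with probability at least $1-16T/L^2$, greedy pays for all singletons. Their total cost is at least
\[
\frac{\gamma_T}{1+\delta}\sum_{t=1}^T\ln\frac{D_t}{2B_t}
=\frac{\gamma_T}{1+\delta}\Big(\ln\frac{B_0}{B_T}-T\ln(2L)\Big)\ \ge\ L-O\big((\ln L)^2\big).
\]
Since $\OPT\le1$, Theorem~\ref{thm:adaptive} follows.

\section{Hard Instances from Set Cover}
One reduction gives Theorem~\ref{thm:hard} and the lower bound in Theorem~\ref{thm:uniform}. We use three results on unweighted set cover with $N$ elements.
\begin{itemize}
\item For each fixed $\epsilon>0$, it is NP-hard to approximate within $(1-\epsilon)\ln N$~\cite{DS14}.
\item If all sets have size at most a large constant $B$, it is NP-hard to approximate within $\ln B-O(\ln\ln B)$~\cite{T01}.
\item The worst-case ratio of the classical greedy algorithm is $\ln N-\ln\ln N\pm O(1)$~\cite{S97}.
\end{itemize}

\paragraph{The reduction.} Take a set cover instance with $N$ elements, optimum $k$, and sets of size at most $B$. Let $Q$ be large, $L=\ln Q$ and $q=1-p$. Suppose that a number $z$ and an integer $n\ge N$ satisfy
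\begin{equation}\label{eq:par}
L\max\{\sqrt{pQ},L\}\le z\le\frac{Q}{6B},\qquad Q+z\le nq\le Q+2z,\qquad qkQ\ge L^2.
\end{equation}
Divide $n$ bits of mean $q$ among the $N$ elements as evenly as possible. Each set becomes a unit-cost item that reveals the bits of its elements. Adding a dummy of cost $Q/q$ gives a uniform instance.

The \emph{size} of a run of a policy is the number of sets it selects plus the number of elements that these sets leave uncovered. Adding one set per uncovered element turns the run into a set cover of at most that size.

\begin{lemma}\label{lem:red}
If a policy has ratio at most $\alpha\le L$ on this instance, then with probability at least $1/(2L)$ its run has size at most $(\alpha+2)k$.
\end{lemma}
\begin{proof}
By~\eqref{eq:par}, we have $npq\le\frac43z^2/L^2$, $z\le z^2/L^2$ and $k\ge N/B\ge6zN/Q$. By Bernstein's inequality, the $n$ bits contain fewer than $Q$ ones with probability at most
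\[
\exp\Big(-\frac{z^2}{2npq+2z/3}\Big)\le e^{-0.3L^2}\le Q^{-2}.
\]
Selecting an optimal cover, and then $d$ if needed, shows that $\OPT\le k+1/(qQ)\le(1+L^{-2})k$. Let $C$ be the cost of the given policy. By Markov's inequality, $\Pr[C\le(\alpha+1)k]\ge\frac1{L+1}-\frac1{L^2}$.

List the $n$ bits in the order in which the policy reveals them, with the unrevealed bits last. Their values form an i.i.d.\ sequence. By Kolmogorov's inequality, with probability at least $1-2/L^2$ every prefix sum is within $z$ of its mean. We claim that the size of the run is then at most $C+k$.

If $d$ is not selected, then the $n'$ revealed bits contain at least $Q$ ones. So $n'q\ge Q-z$, and $n-n'\le3z/q$. Each uncovered element has at least $\lfloor n/N\rfloor\ge Q/(2Nq)$ unrevealed bits. Hence at most $6zN/Q\le k$ elements are uncovered. If $d$ is selected, then the size is at most $C-Q/q+N$, and $Q/q\ge n(1-2z/Q)\ge N-k$. This proves the claim.

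Both events hold with probability at least $\frac1{L+1}-\frac3{L^2}\ge\frac1{2L}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:hard}(a).} Fix $Q$, and let $z=L\sqrt Q$ and $B=\lfloor Q/(6z)\rfloor$. Then $\ln B=\frac12\ln Q-O(\ln\ln Q)$. Set cover instances with $N<4Q$ can be solved exactly. For the others, take $n=N$ and $q=\lceil Q+z\rceil/N\le\frac12$. As $qk\ge Q/B$, all conditions in~\eqref{eq:par} hold.

Suppose an efficient policy has ratio at most $\alpha\le L$. By Lemma~\ref{lem:red}, one of its runs has size at most $(\alpha+2)k$. Before its last selection, this run has seen fewer than $Q$ ones. Setting all bits not seen by then to zero shows that its item sequence is a prefix of the run on some realization with fewer than $Q$ ones. There are at most $(N+1)^Q$ such realizations. Trying all of them, and all prefixes, gives a polynomial-time $(\alpha+2)$-approximation for set cover with sets of size at most $B$. By~\cite{T01}, $\alpha\ge\frac12\ln Q-O(\ln\ln Q)$ unless $P=NP$.

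\paragraph{Proof of Theorem~\ref{thm:hard}(b).} Let $N$ be large and $B=N$. With $p=p_0/\lceil Q^a\rceil$ and $z=L\sqrt{pQ}$, let $Q\ge2$ be the least power of two for which $Q/(6z)\ge N$. Take $n=\lceil(Q+\lceil z\rceil)/q\rceil$. Then~\eqref{eq:par} holds, $n$ is polynomial in $N$, and $\ln N=\Lambda-O(\ln L)$. By Lemma~\ref{lem:red}, $O(L)$ independent simulations of a policy with ratio $(1-\epsilon)\Lambda$ find a cover of size at most $(1-\epsilon/2)k\ln N$ with probability at least $2/3$. By~\cite{DS14}, this implies $NP\subseteq BPP$.

\paragraph{Proof of Theorem~\ref{thm:uniform}.} In a uniform instance at deficit $r\ge1$, an item with $m\ge1$ new bits has score $h_r(m)\ge q$, which is strictly increasing in $m$. The dummy has score $rq/Q\le q$. These comparisons survive averaging over $r$. So both greedy policies take the first item with the most new bits, and take $d$ only when no other item has a new bit. They are therefore the same policy, and Theorem~\ref{thm:blind} gives the upper bound.

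For the lower bound, let $z=L\sqrt{pQ}$ and $B=N=\lfloor Q/(6z)\rfloor$. For large $Q$ we have $N\le z$, so some multiple $n$ of $N$ satisfies~\eqref{eq:par}. Apply the reduction to the instance of~\cite{S97}, listing first the sets of its bad greedy solution, in the order chosen. All elements get equally many bits, so adaptive greedy follows that solution until it stops. Each further set of the solution covers a new element, so the size of every run is at least the size of the solution. By Lemma~\ref{lem:red}, the ratio of adaptive greedy is at least $\ln N-\ln\ln N-O(1)=\frac12\ln Q-O(\ln\ln Q)$.

\paragraph{Remaining gaps.} Theorems~\ref{thm:blind} and~\ref{thm:hard}(a) differ by an additive $O(\ln\ln Q)$. We did not optimize the constant $27$; for $p\ge\frac12$, our bound is below $4(1+\ln Q)$ once $Q\ge800$. We do not know whether the coefficient $\frac12$ persists when bits carry arbitrary integer rewards, since the deficit is then no longer log-concave.

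\end{document}
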